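# Beyond Gradient Steps: The Exact Optimal Rate of Alternating Minimization under Gradient Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Choromanska et al. (2019) analyze online alternating minimization under three assumptions: each block is strongly convex when the other blocks are optimal, it is smooth there, and the coupling between blocks satisfies gradient stability. We determine exactly how fast a partial-gradient method can converge under the global form of these assumptions. The blocks may have different constants. The coupling matrix may be any irreducible matrix of spectral radius below one, and each block is served once per sweep on any fixed schedule.

With exact gradients, the dimension-free minimax squared error after $T$ sweeps from distance $R$ lies between $q_*^{2T}R^2$ and $Cq_*^{2T}R^2$. Here $q_*$ is the root of an explicit spectral equation and $C$ does not depend on $T$. The lower bound covers randomized methods with bounded queries, and a new momentum method attains the upper bound. For symmetrizable coupling, it follows that a fully sequential sweep is worth strictly less than two parallel sweeps, however many blocks there are.

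## 1 Introduction

Alternating minimization (AM) splits a problem into blocks and improves each block with the others held fixed. Choromanska et al. (2019) use it to train neural networks online, with weights and auxiliary activations as the blocks. Their analysis extends the theory of Balakrishnan et al. (2017) for the EM algorithm and gives an $O(1/t)$ bound for single-sample updates. They expect larger mini-batches to do better, and they stress that several blocks can be updated in parallel.

How much better can one do, and what does parallelism cost? With exact gradients, this line of analysis gives a contraction factor $1-2(1-\rho)/(\kappa+1)$, where $\kappa$ is the block condition number and $\rho<1$ measures the coupling (Balakrishnan et al., 2017). The usual theory of acceleration does not say whether this is optimal. The assumptions refer only to the optimum, and they allow objectives that are not convex even in a single block.

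Exact answers are known for one block. The triple momentum method (Van Scoy et al., 2018) and ITEM (Taylor & Drori, 2023) converge at rate $1-1/\sqrt\kappa$, which Drori & Taylor (2022) proved optimal for deterministic methods. Upadhyaya et al. (2026) treat composite problems. For coupled problems, rates that are optimal up to constants or logarithms are known in monotone settings (Jin et al., 2022; Lee et al., 2026). Kamri et al. (2025) study worst cases of particular cyclic methods on convex functions. Comparisons of sequential and parallel updates, from Stein & Rosenberg (1948) and Young (1954) to Lee et al. (2024), also concern particular iterations.

In this paper we optimize over all methods, for each coupling matrix and each schedule. Under Assumptions 3.1–3.3 below, our contributions are:

- *lower bound:* in high dimension, no randomized method with bounded partial-gradient queries beats an explicit rate $q_*$, at any horizon and with any mini-batch size;
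- *algorithm:* a momentum variant of AM attains $q_*$ with one partial gradient per block per sweep;
- *schedules:* for symmetrizable coupling, sequential updates improve the optimal exponent by a factor below two. On a chain of layers, an odd–even sweep has exactly the same optimal rate as a layer-by-layer sweep.

To our knowledge, this is the first exact minimax linear rate under gradient stability. Its two limiting cases are the triple momentum rate and the classical Jacobi and Gauss–Seidel rates.

## 2 Alternating Minimization: Sweeps, Schedules and Momentum

**Optimization problem.** We minimize a continuously differentiable function $f(\theta_1,\dots,\theta_K)$ of $K\ge2$ blocks $\theta_d\in\mathbb R^n$, starting from the origin. The partial gradient in block $d$ is $\nabla_df$. All norms are Euclidean.

**Schedules.** A *schedule* gives each block an offset $o_d\in[0,1)$. In sweep $t=0,1,\dots$, block $d$ is served at time $t+o_d$. We write $i\prec d$ if $o_i<o_d$, and $[i\prec d]\in\{0,1\}$ for the indicator of this relation. Equal offsets give the *parallel* schedule. Distinct offsets give the cyclic schedule analyzed by Choromanska et al.

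**Admissible methods.** When block $d$ is served, a method may request $\nabla_df$ at up to $B$ points of norm at most $r$. It chooses these points using its own randomness and the answers received at strictly earlier times. After $T$ sweeps it outputs any point $\hat\theta$. The finite numbers $B$ and $r$ may depend on $T$ and on the problem constants, but not on $n$. Memory and computation are unrestricted.

**AM with momentum.** Algorithm 1 keeps two points per block. A block differentiates at a private point $y_d$, but shows the other blocks its estimate $z_d$. Evaluating a convex term and a coupling term at different points is an idea from the monotone setting (Jin et al., 2022; Lee et al., 2026). Here a single partial gradient does both.

> **Algorithm 1: AM with momentum**
>
> **Input:** $q\in(0,1)$ and $(\lambda_d,\kappa_d,\beta_d)$ for each block. Set $x_d^0=z_d^0=0$.
>
> When block $d$ is served in sweep $t$:
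>
> 1. $y_d^t=q^2x_d^t+(1-q^2)z_d^t$.
> 2. Obtain $G_d^t$, the partial gradient $\nabla_df$ at $\theta_d=y_d^t$ and $\theta_i=z_i^{t+[i\prec d]}$ for $i\neq d$.
> 3. $w_d^t=G_d^t/\lambda_d+z_d^t-y_d^t$.
> 4. $z_d^{t+1}=z_d^t-\beta_dw_d^t$ and $x_d^{t+1}=y_d^t-\dfrac{1-\beta_d}{\kappa_d-1}\,w_d^t$.
>
> **Output:** $z^T$.

## 3 Theoretical analysis

**Setting.** Let $\theta^*$ be a stationary point of $f$. Let $f_d^*(\theta_d)$ denote $f$ with every other block fixed at $\theta^*$. Fix constants $0<\lambda_d<\mu_d$ and put $\kappa_d=\mu_d/\lambda_d$.

**Assumption 3.1** (Strong convexity). Each $f_d^*$ is $\lambda_d$-strongly convex.

**Assumption 3.2** (Smoothness). Each $\nabla f_d^*$ is $\mu_d$-Lipschitz.

**Assumption 3.3** (Gradient stability). For all $\theta$ and $d$,
$$\|\nabla_df(\theta)-\nabla f_d^*(\theta_d)\|\le\sum_{i\ne d}\gamma_{di}\|\theta_i-\theta_i^*\|.$$
The nonnegative matrix $A=(\gamma_{di}/\lambda_d)$, with zero diagonal, is irreducible and has spectral radius $\rho=\operatorname{spr}A<1$.

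Choromanska et al. take $\gamma_{di}=\gamma_d$ and work in a neighborhood of $\theta^*$. We impose the assumptions on the whole space, so our hard examples also satisfy the local versions. The assumptions make $\theta^*$ the unique minimizer (Section A.1).

**Remark 3.1.** The condition $\rho<1$ is needed. For equal constants, $\rho=(K-1)\gamma/\lambda$. At $\rho=1$, the function $\frac\gamma2\sum_{d<i}\|\theta_d-\theta_i\|^2$ satisfies all the other conditions with any point of the diagonal as $\theta^*$. The coupling condition printed by Choromanska et al. reads $\rho<4\kappa/(3\kappa+3)$, so for $\kappa>3$ it must be supplemented by $\rho<1$.

**The rate equation.** For $\kappa>1$ and $0<q<1$, put $\delta=1-q^2$. For $\sqrt\delta<\tau\le1$, define
$$\beta(\tau)=\frac{\tau(1+\tau)}{\tau+\kappa\delta},\qquad 
\Phi(\tau)=\frac{1-\tau^2}{\beta(\tau)^2}\left(1-\frac{(1-\beta(\tau))^2}{\tau^2-\delta}\right),\qquad
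\phi_\kappa(q)=\sqrt{\max_\tau\Phi(\tau)}.\tag{1}$$
We call $\phi_\kappa(q)$ the *tolerance*. It measures how much interference a block can absorb while converging at rate $q$. For $q_0:=1-(\max_d\kappa_d)^{-1/2}<q<1$, define the matrix
$$M(q)_{di}=\frac{A_{di}\,q^{[i\prec d]}}{\phi_{\kappa_d}(q)}.$$
Section A.1 shows that there is exactly one $q_*\in(q_0,1)$ with
$$\boxed{\operatorname{spr}M(q_*)=1.}\tag{2}$$

**Guarantees.** The first theorem also allows mini-batch noise.

**Theorem 3.1** (Upper bound). *Let Assumptions 3.1–3.3 hold, with $\|\theta^*\|\le R$. Run Algorithm 1 with $q=q_*$ and $\beta_d=\beta(\tau_d)$, where $\tau_d$ maximizes $\Phi$ for $(\kappa_d,q_*)$. Each $G_d^t$ may contain noise with conditional mean zero and second moment at most $\sigma_t^2$. Then for all $T\ge1$,*
$$\mathbb E\|z^T-\theta^*\|^2\le C\Big(q_*^{2T}R^2+\sum_{t<T}q_*^{2(T-t)}\sigma_t^2\Big).$$
*The constant $C$ depends only on the constants in the assumptions and on the schedule.*

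**Theorem 3.2** (Lower bound). *Fix the constants in Assumptions 3.1–3.3, a schedule, $R>0$ and $T\ge1$. Every admissible randomized method with exact partial gradients has, after $T$ sweeps,*
$$\sup_{n,f}\ \mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ q_*^{2T}R^2.$$
*The supremum is over all dimensions $n$ and all $f$ satisfying the assumptions with $\|\theta^*\|\le R$.*

With exact gradients, Algorithm 1 is admissible: $\|\nabla f(\theta)\|=O(\|\theta-\theta^*\|)$, so its queries are bounded independently of $n$. Thus $q_*$ is exactly the optimal rate. Exact gradients are a special case of stochastic ones, so no mini-batch size gives a better guarantee.

**Remark 3.2.** When $A$ is scaled to zero, $q_*$ tends to the triple momentum rate $q_0$. When all $\kappa_d\to1$, we have $\phi_{\kappa_d}(q)\to q$, and (2) becomes the eigenvalue equation of the Jacobi or Gauss–Seidel iteration for $A$. For the cyclic schedule with equal constants, number the blocks in order of service. The Perron vector is then $(q^{d/K})_d$, and (2) reads
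$$\phi_\kappa(q_*)=\frac\gamma\lambda\sum_{j=1}^{K-1}q_*^{j/K}.$$

**The price of parallel updates.** Write $M_{\rm par}$ and $q_{\rm par}$ for the matrix and the rate of the parallel schedule. Let $\bar q$ be the unique solution of $\sqrt q\,\operatorname{spr}M_{\rm par}(q)=1$. Call $A$ *symmetrizable* if it is a positive diagonal matrix times a symmetric matrix. This holds when $\gamma_{di}=\gamma_d$, and also when $\gamma_{di}=\gamma_{id}$.

**Corollary 3.3.** *Suppose $A$ is symmetrizable.*

*(a) Every schedule satisfies $q_{\rm par}^2<\bar q\le q_*\le q_{\rm par}$.*

*(b) If the graph of $A$ is a tree, every schedule that never serves two neighbors at the same time has $q_*=\bar q$.*

*(c) Consider a sequence of problems with $\rho\to1$, in each of which all blocks have the same $\kappa$.*

- *If $\kappa(1-\rho)\to0$, then $1-q_{\rm par}\sim1-\rho$ and $1-\bar q\sim2(1-\rho)$.*
- *If $\kappa(1-\rho)\to\infty$, then $1-q_*\sim\sqrt{(1-\rho)/\kappa}$ for every schedule.*

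Part (b) is a minimax counterpart of Young's (1954) theorem on consistent orderings. Grouping the weights and codes of each network layer into one block gives a path as the coupling graph. On a path, two parallel stages achieve the same optimal rate as $K$ sequential ones. By (c), the factor two in (a) is sharp, and the advantage of alternation disappears for sufficiently ill-conditioned blocks.

## 4 Conclusions

Equation (2) gives the best linear rate obtainable from the three assumptions, for every fixed schedule. The hard examples have large curvature away from the optimum, which the assumptions permit. We do not determine how a global bound on curvature would change the rate. Adaptive schedules, fixed dimension, the best constant $C$ and the best noise term are also outside our results.

# Supplementary Material

## A Proofs

Section A.1 identifies the tolerance as the value of a quadratic program. The multiplier of this program tunes the algorithm, and its minimizer builds the hard example. Theorem 3.1 rests on Lemma A.3. Theorem 3.2 rests on Lemmas A.4–A.6. When discussing a single block, we write $L=\kappa-1$ and $k=\kappa\delta$.

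### A.1 The tolerance and the rate equation

Work in the sequence space $\ell_2$, with basis $e_0,e_1,\dots$ and right shift $S$. Write $P_{>j}$, $P_{\ge j}$, and so on for coordinate projections. Let $a=(q^j)_{j\ge0}$. Then
$$\|a\|^2=1/\delta,\qquad (I-qS)a=e_0,\qquad (I-qS^\top)a=\delta a.$$
For $g\in\ell_2$, put $\Delta=g-a$ and
$$\begin{aligned}J(g)&=\langle(I-qS)\Delta,\ g-\kappa a\rangle\\
&=\langle(I-qS)\Delta,\Delta\rangle-L\delta\langle\Delta,a\rangle\\
&=\langle(I-qS)g,g\rangle-k\langle g,a\rangle-g_0+\kappa.\end{aligned}\tag{3}$$
The form $\langle(I-qS)\Delta,\Delta\rangle$ is at least $(1-q)\|\Delta\|^2$, and also at least $\Delta_0^2/2$. In particular, $J(g)\le0$ implies $\langle\Delta,a\rangle\ge0$, strictly if $g\ne a$.

**Lemma A.1.** *Let $1-\kappa^{-1/2}<q<1$. Then $\phi_\kappa(q)>0$, the maximum in (1) is attained at some $\tau<1$, and*
$$\phi_\kappa(q)\|a\|=\min\{\|P_{>0}g\|:J(g)\le0\}.$$
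*There is a minimizer with $J(g)=0$ and $g_j=q^j(\alpha+b\zeta^j)$, where $0<\alpha<\kappa$, $b\ge0$ and $0<\zeta<1$.*

*Proof.* For $\sqrt\delta<\tau<1$, put $m=(\tau^2-\delta)/(2-2\tau)$. This increases from $0$ to $\infty$ with $\tau$. The strongly convex quadratic $J(g)+m\|P_{>0}g\|^2$ is stationary when
$$2g_0-qg_1=1+k,\qquad 2(1+m)g_j-q(g_{j-1}+g_{j+1})=kq^j\quad(j\ge1).$$
Substitution verifies the solution $g_j=q^j(\alpha+b\zeta^j)$, where
$$\zeta=\frac{1-\tau}{q^2},\qquad\alpha=\frac{k(1-\tau)}{\tau(\tau-\delta)},\qquad b=\frac{1+k-(1+\delta)\alpha}{1+\tau}.$$
Since $\tau>\tau^2>\delta$, we have $0<\zeta<1$ and $0<\alpha<\kappa$.

The minimum value is $\kappa-\frac12(k\langle g,a\rangle+g_0)$, with $\langle g,a\rangle=\alpha/\delta+b/\tau$. Use the factorization
$$(\kappa+1)\tau(1+\tau)-(1+\delta)(\tau+k)=(\tau-\delta)\big((\kappa+1)\tau+\kappa+k\big).$$
It shows that $2\delta$ times the minimum value equals
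$$2k-\frac{k^2(1-\tau)}{\tau^2}-\frac{\delta(\tau+k)^2}{\tau^2(1+\tau)}
=\frac{(\tau^2-\delta)(\tau+k)^2-(k-\tau^2)^2}{\tau^2(1+\tau)}=2m\Phi(\tau).\tag{4}$$
Hence, for every $\kappa>1$ and $q\in(0,1)$,
$$\Phi(\tau)\|a\|^2=\min_g\big\{\|P_{>0}g\|^2+J(g)/m\big\}.\tag{5}$$

We have $\Phi(1)=0$, and $\Phi\to-\infty$ as $\tau\downarrow\sqrt\delta$. Moreover, $\Phi>0$ just below $1$ if $|k-1|<q(k+1)$. This condition is equivalent to $\kappa(1-q)^2<1$, which we assumed. So the maximum is positive and interior.

By (5), every $g$ with $J(g)\le0$ has $\|P_{>0}g\|\ge\phi_\kappa(q)\|a\|$. The minimizer in (5) depends smoothly on $m$, so the derivative of (5) in $1/m$ is $J$ at that minimizer. At a maximizing $\tau$ this derivative vanishes. The corresponding $g$ therefore has $J(g)=0$ and attains the bound.

Finally, suppose $b<0$. Then $g_j/a_j$ is strictly increasing. Its mean with weights $a_j^2$ is at least $1$, because $\langle\Delta,a\rangle\ge0$. Its mean over $j\ge1$ therefore exceeds $1$, which gives $\|P_{>0}g\|>\|P_{>0}a\|$. This contradicts optimality, since $J(a)=0$. ∎

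**Lemma A.2.** *On $(1-\kappa^{-1/2},1)$, the function $\phi_\kappa(q)/q$ is continuous and strictly increasing, and*
$$q-\frac{L\delta^2}{2q}\ \le\ \phi_\kappa(q)\ \le\ \frac{1-\kappa(1-q)^2}{2-q}\ <\ q.\tag{6}$$

*Proof.* If $J(g)\le0$, then (3) gives
$$\langle P_{>0}\Delta,a\rangle\ge\frac{\Delta_0^2}{2L\delta}-\Delta_0\ge-\frac{L\delta}2.$$
Thus $\|P_{>0}g\|\,\|P_{>0}a\|\ge q^2/\delta-L\delta/2$, which is the lower bound.

For the upper bound, put $u=1-q$ and $c=Lu^2/(1-u^2)\in(0,1)$, and take $\Delta=c(e_0/u-a)$. Then $(I-qS)\Delta=(cq/u)(e_0-e_1)$ and $J(g)=0$. Also $\|P_{>0}g\|=q(1-c)\|a\|$, which gives the stated bound.

Continuity holds because $\Phi\to-\infty$ at the left endpoint, locally uniformly in $q$.

For monotonicity, parametrize $\tau$ by $\omega=(1-\tau^2)/q^2\in(0,1)$. Then
$$\frac{\Phi}{q^2}=\frac{\omega}{\beta^2}\left(1-\frac{(1-\beta)^2}{q^2(1-\omega)}\right).\tag{7}$$
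At fixed $\omega$ and $\kappa$,
$$\frac{\partial(1/\beta)}{\partial(q^2)}=-\frac{\kappa}{\tau(1+\tau)}+\frac{\omega}{2\tau(1+\tau)^2}\left(1+\frac{k(1+2\tau)}{\tau^2}\right)<0,$$
because the last bracket is below $2\kappa(1+\tau)$.

Let $\omega$ be optimal for $(\kappa,q)$, and let $q'>q$. Since $1/\beta$ increases to infinity with $\kappa$, there is $\kappa'>\kappa$ such that $(\kappa',q',\omega)$ gives the same $\beta$ as $(\kappa,q,\omega)$. By (7), the corresponding value $\Phi'$ satisfies $\Phi'/q'^2\ge\phi_\kappa(q)^2/q^2$.

Now take the minimizer $g$ of Lemma A.1 for $(\kappa,q')$. By (6) it differs from $a$, so raising $\kappa$ to $\kappa'$ makes $J(g)$ strictly negative. Inserting $g$ in (5) for $(\kappa',q')$ yields $\Phi'<\phi_\kappa(q')^2$. ∎

**The root of (2).** By Lemma A.2, every nonzero entry of $M(q)$ is continuous and strictly decreasing. By irreducibility, so is $\operatorname{spr}M(q)$. By (6), it tends to $\rho<1$ as $q\uparrow1$. As $q\downarrow q_0$, the product of entries along a cycle through a block with the largest $\kappa_d$ diverges, so the spectral radius diverges too. Hence $q_*$ exists and is unique. The same argument applies to $\bar q$.

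**The minimizer of $f$.** Let $v>0$ satisfy $Av=\rho v$. For $\theta\ne\theta^*$, choose $d$ maximizing $\|\theta_d-\theta_d^*\|/v_d$. The assumptions give
$$\langle\nabla_df(\theta),\theta_d-\theta_d^*\rangle\ge\lambda_d(1-\rho)\|\theta_d-\theta_d^*\|^2>0.$$
Moving this block toward $\theta_d^*$ therefore decreases $f$. So $\theta^*$ is the only minimizer on every product of closed balls centered at it.

### A.2 Proof of Theorem 3.1

We first bound the response of one block to arbitrary errors. The potential below adds a memory of the last error to the one used for triple momentum and ITEM. We then combine the blocks by a small-gain argument.

Translate coordinates so that $\theta^*=0$, and define $\xi_d^t=(G_d^t-\nabla f_d^*(y_d^t))/\lambda_d$.

**Lemma A.3.** *For each block there is $c=c(\kappa,q)$ such that, for all errors $\xi^t$ and all $T\ge0$,*
$$\sum_{t=0}^Tq^{-2t}\|z^t\|^2\le c\|z^0\|^2+\frac1{\phi_\kappa(q)^2}\sum_{t=0}^{T-1}q^{-2t}\|\xi^t\|^2.$$

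*Proof.* Drop the block index and write $\phi=\phi_\kappa(q)$. The function $h(y)=(f^*(y)-f^*(0))/\lambda-\|y\|^2/2$ is convex and $L$-smooth, with $h(0)=0$ and $\nabla h(0)=0$. To each point $y$ associate
$$s=\nabla h(y),\qquad p=y-s/L,\qquad\psi=h(y)-\|s\|^2/(2L).$$
Smooth convex functions satisfy $h(y')\ge h(y)+\langle s,y'-y\rangle+\|s'-s\|^2/(2L)$ (Nesterov, 2004, Theorem 2.1.5). In our notation this reads
$$\psi'\ge\psi+\langle s,p'-p\rangle.\tag{8}$$
Taking either point to be $0$ gives $0\le\psi\le\langle s,p\rangle$.

Let $s^t,p^t,\psi^t$ belong to $y^t$. Set $p^{-1}=0$, $\psi^{-1}=0$ and $\xi^{-1}=-\kappa z^0$. Since $w^t=z^t+s^t+\xi^t$, the updates give, for $t\ge0$,
$$z^{t+1}+\beta\xi^t=(1-\beta)z^t-\beta s^t,\qquad p^{t-1}=x^t+(z^t+\xi^{t-1})/L.$$
Apply (8) at $y=y^t$ twice: with the previous point, using weight $q^2$, and with $0$, using weight $\delta$. Step 1 of the algorithm then yields
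$$L(\psi^t-q^2\psi^{t-1})\le L\langle s^t,p^t-q^2p^{t-1}\rangle=\langle s^t,(k-1)z^t-s^t-q^2\xi^{t-1}\rangle.\tag{9}$$

Put $\nu=\beta^2(\tau^2-\delta)/(1-\tau^2)>0$, so that $\nu\phi^2=\tau^2-\delta-(1-\beta)^2$. Define
$$V^t=\frac{2\beta^2L}{1+\tau}\psi^{t-1}+\|z^t+\beta\xi^{t-1}\|^2+\nu\|\xi^{t-1}\|^2.$$
Write $z=z^t$, $s=s^t$ and $\xi=\xi^{t-1}$. By (9),
$$\begin{aligned}
&q^2V^t-V^{t+1}+\nu\big(\|\xi^t\|^2-\phi^2\|z\|^2\big)\\
&\quad\ge q^2\|z+\beta\xi\|^2+q^2\nu\|\xi\|^2-\|(1-\beta)z-\beta s\|^2-\nu\phi^2\|z\|^2-\tfrac{2\beta^2}{1+\tau}\langle s,(k-1)z-s-q^2\xi\rangle\\
&\quad=(1-\tau^2)\Big\|z+\frac{\beta}{1+\tau}s+\frac{q^2\beta}{1-\tau^2}\xi\Big\|^2\ \ge\ 0.
\end{aligned}$$
The equality follows by comparing coefficients, using $\beta(\tau+k)=\tau(1+\tau)$ and $\beta^2+\nu=q^2\beta^2/(1-\tau^2)$.

Multiplying by $q^{-2t}$ and summing gives
$$q^{2-2T}V^T\le q^2V^0+\nu\sum_{t<T}q^{-2t}\big(\|\xi^t\|^2-\phi^2\|z^t\|^2\big).$$
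Minimizing over $\xi^{T-1}$ shows that $q^2V^T\ge(\tau^2-\delta)\|z^T\|^2\ge\nu\phi^2\|z^T\|^2$. Also $V^0$ is a constant multiple of $\|z^0\|^2$. Divide by $\nu\phi^2$ to finish. ∎

*Proof of Theorem 3.1.* Let $M=M(q_*)$, and choose positive vectors with $Mv=v$ and $\bar v^\top M=\bar v^\top$. Put $Z_d^t=q^{-t}\|z_d^t\|$ and $\phi_d=\phi_{\kappa_d}(q)$. Without noise, gradient stability and Cauchy–Schwarz give
$$\frac{q^{-2t}\|\xi_d^t\|^2}{\phi_d^2}\le\Big(\sum_iM_{di}Z_i^{t+[i\prec d]}\Big)^2\le v_d\sum_i\frac{M_{di}}{v_i}\big(Z_i^{t+[i\prec d]}\big)^2.$$
With noise, the same bound holds in expectation after adding $q^{-2t}\sigma_t^2/(\lambda_d\phi_d)^2$.

Fix a block $b$, and stop just after it is served in sweep $T-1$. Block $d$ has then been updated $T_d$ times, where $T_d=T-1$ if $b\prec d$ and $T_d=T$ otherwise. Apply Lemma A.3 to each block with horizon $T_d$, multiply by $\bar v_d/v_d$, and sum.

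On the left, each $(Z_i^t)^2$ with $t\le T_i$ has coefficient $\bar v_i/v_i$. The error terms on the right involve only these iterates, each with total coefficient at most
$$\sum_d\bar v_dM_{di}/v_i=\bar v_i/v_i.$$
The term $(Z_b^T)^2$ does not occur on the right, because no block has used $z_b^T$ yet. Cancelling leaves
$$\frac{\bar v_b}{v_b}\,\mathbb E(Z_b^T)^2\le\sum_d\frac{\bar v_d}{v_d}\Big(c_d\|z_d^0\|^2+\sum_{t<T}\frac{q^{-2t}\sigma_t^2}{\lambda_d^2\phi_d^2}\Big).$$
Multiply by $q^{2T}v_b/\bar v_b$ and sum over $b$. ∎

### A.3 Proof of Theorem 3.2

We want each service to reveal only one new direction. First we build a convex block whose gradient leaks further directions by at most the tolerance. Then we cancel the leak with the coupling. The cancelling terms must be partial gradients of one function, and they must obey gradient stability at every point. Lemma A.5 achieves this with arbitrarily small loss.

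Fix $T$ and let $N=2T+1$. Coordinates of $\mathbb R^N$ are numbered from $0$. The first lemma uses a maximum over a polytope, as Drori & Taylor (2022) do for exact zero-chains.

**Lemma A.4.** *Let $1-\kappa^{-1/2}<q<1$. There are a unit vector $a\in\mathbb R^N$ and a convex, Lipschitz, $L$-smooth function $h$ on $\mathbb R^N$ such that:*

1. *$\nabla h(-a)=a$;*
2. *$\|P_{\ge t}a\|=q^t$ for $t\le T$;*
3. *if $t<T$ and $P_{\ge t}x=0$, then $\|P_{>t}\nabla h(x)\|\le\phi_\kappa(q)\,q^t$.*

*Proof.* Begin in $\ell_2$, with $a$, $g$ and $\Delta$ from Lemma A.1. Put $g^j=a+q^jS^j\Delta$, so that $g^j\to a$. Coordinate $l\ge j$ of $g^j$ equals $q^l(\alpha+b\zeta^{l-j})$.

The difference $g^j-g^{j+1}=q^jS^j(I-qS)\Delta$ is supported on coordinates $\ge j$. On those coordinates, $g^i=\zeta^{j-i}g^j+(1-\zeta^{j-i})\alpha a$ for $i\le j$. Since $J(g)=0$, it follows that
$$\langle g^j-g^{j+1},\kappa a-g^i\rangle=q^{2j}(1-\zeta^{j-i})(\kappa-\alpha)\,\delta\,\langle\Delta,a\rangle\ge0\qquad(i\le j).\tag{10}$$

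Let $\mathcal C=\operatorname{conv}\{g^0,\dots,g^{T-1},a\}$ and
$$h(x)=\max_{w\in\mathcal C}\Big\{\Big\langle w,x+\frac\kappa La\Big\rangle-\frac{\|w\|^2}{2L}\Big\}.$$
The gradient $\nabla h(x)$ is the projection of $Lx+\kappa a$ onto $\mathcal C$. Hence $h$ is convex, Lipschitz and $L$-smooth, and $\nabla h(-a)=a$.

Suppose $P_{\ge t}x=0$. Let $w$ be the projection of $Lx+\kappa a$ onto the smaller polytope $\operatorname{conv}\{g^0,\dots,g^t\}$, and put $y=Lx+\kappa a-w$. Then $\langle g^i-w,y\rangle\le0$ for $i\le t$. For $j\ge t$, inequality (10) gives
$$\langle g^j-g^{j+1},y\rangle=\langle g^j-g^{j+1},\kappa a-w\rangle\ge0.$$
Thus $\langle g^j-w,y\rangle\le0$ for all $j$, and in the limit $\langle a-w,y\rangle\le0$. So $w$ is also the projection onto $\mathcal C$; that is, $w=\nabla h(x)$.

Since $\alpha,b\ge0$, we have $0\le g^i_l\le g^t_l$ for $i\le t<l$. Therefore
$$\|P_{>t}w\|\le\|P_{>t}g^t\|=q^t\|P_{>0}g\|=\phi_\kappa(q)\,q^t\|a\|.$$

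Restrict to an $N$-dimensional subspace containing $\mathcal C$ and $e_0,\dots,e_{T-1}$. Choose an orthonormal basis of it beginning with $e_0,\dots,e_{T-1}$. Finally, replace $h(x)$ by $h(\|a\|x)/\|a\|^2$ and $a$ by $a/\|a\|$. ∎

Now fix $q\in(q_0,q_*)$. Then $\Lambda=\operatorname{spr}M(q)>1$. Choose $v>0$ with $M(q)v=\Lambda v$ and $\|v\|=R$. For block $d$, take $h$ and $a$ from Lemma A.4 with $\kappa=\kappa_d$, and put
$$h_d(x_d)=\lambda_dv_d^2\,h(x_d/v_d),\qquad x_d^*=-v_da.$$

Give coordinate $j$ of block $d$ the *stamp* $j+o_d$. Call a $C^1$ function $F$ on $(\mathbb R^N)^K$ *$\varepsilon$-concealing* if the following holds for all $d$ and all $t<T$. On the set where every coordinate with stamp $\ge t+o_d$ has modulus below $\varepsilon$:

- $\nabla_dF$ is supported on coordinates $0,\dots,t$;
- $\nabla_dF$ does not depend on coordinates with stamp $>t+o_d$.

**Lemma A.5.** *For some $\varepsilon>0$ there is an $\varepsilon$-concealing $F$ such that, for all $x$ and $d$,*
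$$\|\nabla_dF(x)-\nabla h_d(x_d)\|\le\mathcal B_d(x):=\sum_{i\ne d}\gamma_{di}\|x_i-x_i^*\|.\tag{11}$$

*Proof.* **Construction.** Let $\eta>0$ be small. Constants in $O(\eta)$ may depend on everything fixed so far, but not on $x$ or $\eta$.

Since $\int_0^\eta du/u=\infty$, there are $\eta'\in(0,\eta)$ and a smooth nonincreasing function $\chi$ with
$$\chi=1\text{ on }[0,\eta'],\qquad\chi=0\text{ on }[\eta,\infty),\qquad u|\chi'(u)|\le\eta.$$
Put $\varepsilon=\eta'/\sqrt{KN}$. For $t<T$, define
$$D_{d,t}(x)^2=\sum_{(i,j):\ j+o_i\ge t+o_d}(|x_{i,j}|-\varepsilon)_+^2,\qquad\chi_{d,t}=\chi(D_{d,t}).$$
The function $D_{d,t}$ is $1$-Lipschitz, and $\chi_{d,t}$ is $C^1$. The coordinates with stamp $\ge t+o_d$ have joint norm at most $D_{d,t}+\eta'$.

Set $\chi_{d,-1}=0$ and $\chi_{d,T}=1$. Because $D_{d,t}$ is nonincreasing in $t$, the weights $\pi_{d,t}=\chi_{d,t}-\chi_{d,t-1}$ for $0\le t\le T$ are nonnegative. They sum to one. Put $h_{d,t}(x_d)=h_d(P_{\le t}x_d)$ for $t<T$, and $h_{d,T}=h_d$. Define
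$$F(x)=\sum_d\sum_{t=0}^T\pi_{d,t}(x)\,h_{d,t}(x_d).$$
Summation by parts gives
$$\nabla_dF=\sum_{j=0}^T\pi_{d,j}\nabla h_{d,j}+\sum_i\sum_{j<T}(h_{i,j}-h_{i,j+1})\,\nabla_d\chi_{i,j}.\tag{12}$$

**Concealment.** Suppose all coordinates with stamp $\ge t+o_d$ have modulus below $\varepsilon$. On this set, every $\chi_{i,j}$ depends only on coordinates with stamp $<t+o_d$, and $\pi_{d,j}=0$ for $j>t$. So the first sum in (12) has both required properties.

In the second sum, $\nabla_d\chi_{i,j}$ is supported on coordinates $l$ with $j+o_i\le l+o_d$ and $l\le t-1$. It can thus be nonzero only if $j+1+o_i\le t+o_d$. In that case $j+1<T$, and $h_{i,j}-h_{i,j+1}$ involves only coordinates with stamp $\le t+o_d$. Hence $F$ is $\varepsilon$-concealing.

**The first sum.** Suppose $\pi_{d,t}>0$ with $t<T$. Then $D_{d,t}<\eta$, so the coordinates with stamp $\ge t+o_d$ have norm at most $2\eta$. By smoothness and Lemma A.4,
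$$\|\nabla h_{d,t}(x_d)-\nabla h_d(x_d)\|\le\|P_{>t}\nabla h_d(P_{<t}x_d)\|+O(\eta)\le\lambda_d\phi_{\kappa_d}(q)v_dq^t+O(\eta).$$
In block $i$, those small coordinates are the ones with index at least $t+[i\prec d]$. Consequently,
$$\mathcal B_d(x)\ge\sum_i\gamma_{di}v_iq^{t+[i\prec d]}-O(\eta)=\Lambda\,\lambda_d\phi_{\kappa_d}(q)v_dq^t-O(\eta).$$
The term $t=T$ has no error. Averaging with the weights $\pi_{d,t}$, the first sum in (12) differs from $\nabla h_d$ by at most $(\Lambda^{-1}+O(\eta))\mathcal B_d(x)$.

**The second sum.** If $\nabla_d\chi_{i,j}\ne0$, then $\eta'\le D_{i,j}\le\eta$. Therefore
$$|h_{i,j}-h_{i,j+1}|\,\|\nabla_d\chi_{i,j}\|\le\operatorname{Lip}(h_i)\cdot2D_{i,j}\cdot\frac{\eta}{D_{i,j}}=O(\eta).$$
At such a point, the coordinates with index $\ge T$ have norm at most $2\eta$ in every block. Hence $\mathcal B_d(x)\ge\sum_l\gamma_{dl}(v_lq^T-2\eta)$. By irreducibility, this is bounded away from zero for small $\eta$. The second sum is therefore $O(\eta)\mathcal B_d(x)$.

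Since $\Lambda>1$, inequality (11) follows for small enough $\eta$. ∎

Let $U_1,\dots,U_K$ be $n\times N$ matrices with orthonormal columns, and put
$$f_U(\theta)=\sum_d\frac{\lambda_d}2\|\theta_d\|^2+F(U_1^\top\theta_1,\dots,U_K^\top\theta_K),\qquad\theta_d^*=U_dx_d^*.$$
When the other blocks are optimal, the right side of (11) vanishes. Thus
$$\nabla f_d^*(\theta_d)=\lambda_d\theta_d+U_d\nabla h_d(U_d^\top\theta_d).$$
This is zero at $\theta_d^*$, and $h_d$ is convex and $(\mu_d-\lambda_d)$-smooth. Assumptions 3.1 and 3.2 follow. Assumption 3.3 follows from (11), because $\|U_i^\top\theta_i-x_i^*\|\le\|\theta_i-\theta_i^*\|$. Also $\|\theta^*\|=R$.

The last step is the random rotation argument of Woodworth & Srebro (2016) and Carmon et al. (2020), adapted to schedules.

**Lemma A.6.** *Let the $U_d$ be independent and uniformly distributed. Run an admissible method with $\|\hat\theta\|\le R$ on $f_U$ for $T$ sweeps. For any $\varepsilon'\in(0,\varepsilon]$, with probability tending to one as $n\to\infty$, all coordinates of index $\ge T$ of all the vectors $U_d^\top\hat\theta_d$ have modulus below $\varepsilon'$.*

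*Proof.* Give column $j$ of $U_d$ the stamp $j+o_d$. Consider a modified oracle that answers a query $\theta$ for block $d$ at time $t+o_d$ with
$$\lambda_d\theta_d+U_dP_{\le t}\nabla_dF(\tilde x).$$
Here $\tilde x$ is $(U_i^\top\theta_i)_i$ with the coordinates of stamp $>t+o_d$ set to zero. This answer uses only columns with stamp $\le t+o_d$.

In the modified run, each query is determined by the random seed and the columns whose stamps precede the time of the query. Treat the output as a query at time $T$. Conditionally on that information, each remaining column is uniform on the unit sphere of a subspace of dimension at least $n-N$. Its inner product with the corresponding block of the query has second moment at most $\max(r,R)^2/(n-N)$.

There are at most $(BKT+1)KN$ such inner products. By Markov's inequality, all have modulus below $\varepsilon'$ with probability $1-o(1)$. On this event, concealment shows by induction on time that the true and modified runs coincide. ∎

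*Proof of Theorem 3.2.* Projecting the output onto the ball of radius $R$ cannot increase its error, so Lemma A.6 applies. The coordinates of $x^*$ with index $\ge T$ have joint norm $q^TR$. With probability $1-o(1)$, therefore,
$$\|\hat\theta-\theta^*\|\ge q^TR-\varepsilon'\sqrt{KN}.$$
The supremum over $U$ of the expected squared error is at least its average over $U$. Let $n\to\infty$, then $\varepsilon'\to0$, and finally $q\uparrow q_*$. ∎

### A.4 Proof of Corollary 3.3

**(a)** Entrywise $M(q)\le M_{\rm par}(q)$, so $q_*\le q_{\rm par}$.

By symmetrizability, a diagonal similarity turns $M_{\rm par}(q)$ into a symmetric matrix $Y$. The same similarity turns $M(q)$ into $X_{di}=Y_{di}q^{[i\prec d]}$, and $\sqrt{X_{di}X_{id}}\ge\sqrt q\,Y_{di}$. Let $v$ and $\bar v$ be right and left Perron vectors of $X$. Cauchy–Schwarz gives
$$\sqrt q\sum_iY_{di}\sqrt{v_i\bar v_i}\le\operatorname{spr}(X)\sqrt{v_d\bar v_d}.$$
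Hence $\sqrt q\,\operatorname{spr}M_{\rm par}(q)\le\operatorname{spr}M(q)$, a case of Kingman's (1961) inequality. This proves $\bar q\le q_*$.

Lemma A.2 gives $1/\phi_\kappa(\sqrt q)<\sqrt q/\phi_\kappa(q)$. Thus $\operatorname{spr}M_{\rm par}(\sqrt{\bar q})<1$, and so $q_{\rm par}<\sqrt{\bar q}$.

**(b)** On a tree we can choose integers $H_d$ with $H_d-H_i=1$ whenever $i$ and $d$ are neighbors and $i\prec d$. On every edge, $q^{[i\prec d]}=q^{1/2}q^{(H_d-H_i)/2}$. Hence $M(q)$ is diagonally similar to $\sqrt q\,M_{\rm par}(q)$.

**(c)** Put $\epsilon=1-\rho$. The two rate equations are $\phi_\kappa(q_{\rm par})=\rho$ and $\phi_\kappa(\bar q)=\rho\sqrt{\bar q}$. Since $\phi_\kappa(q)<q$, both roots are at least $\rho^2\ge1-2\epsilon$.

If $\kappa\epsilon\to0$, then (6) gives $\phi_\kappa(q)=q-o(1-q)$ at both roots. The first claim follows.

Now suppose $\kappa\epsilon\to\infty$, and put $u=1-\bar q$. Once $u\le1/2$, (6) gives
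$$\kappa u^2\le1-\rho(1+u)\sqrt{1-u}\le\epsilon.$$
For the opposite bound, fix $c\in(0,1)$ and let $q=1-c\sqrt{\epsilon/\kappa}$. Then $k\to\infty$. Choose $\tau\in(0,1)$ with $k(1-\tau)=\rho\tau^2$, so that $\tau\to1$. By (4),
$$\Phi(\tau)=\frac{\rho\tau^2}{\tau^2-\delta}\left(2-\rho-\frac{(\tau+k)^2}{\kappa\tau^2(1+\tau)}\right).$$
The last fraction is $(2c^2+o(1))\epsilon$, so the bracket eventually exceeds $\rho$. Then $\phi_\kappa(q)>\rho$, and hence $q_{\rm par}<q$. Together with (a), this shows that eventually
$$c\sqrt{\epsilon/\kappa}\ \le\ 1-q_*\ \le\ \sqrt{\epsilon/\kappa}$$
for every schedule. Let $c\uparrow1$. ∎
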